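# The Optimal Sample Complexity of Inverse Multiagent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse multiagent reinforcement learning asks for reward parameters under which an observed policy profile is a Nash equilibrium of a Markov game. Goktas et al. (2024) solve this problem to accuracy $\varepsilon$ with $O(\varepsilon^{-10})$ calls to a differentiable simulator, when the players' regret is convex in the parameters and $\kappa$-gradient-dominated in their deviations. We show that the optimal number of simulated histories in this setting is $\Theta(\kappa^4\varepsilon^{-3})$. If the observed profile is a known member of the policy class, the optimal number is $\Theta(\kappa^2\varepsilon^{-2})$, and only equilibrium play has to be simulated. Our upper bounds have no logarithmic factors and no explicit dependence on dimension. Our lower bounds hold for all randomized algorithms, already with three states and one parameter.

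## 1 Introduction

A *Markov game* describes players who repeatedly act on a shared state and collect rewards. A *Nash equilibrium (NE)* is a profile of policies from which no player gains by deviating alone. In applications, behavior is often easier to observe than rewards. One then fixes a parametric family of rewards and looks for an *inverse NE*: parameters that make the observed profile an equilibrium. When the game can be accessed only by simulation, this task is called *inverse multiagent reinforcement learning (inverse MARL)*.

Goktas et al. (2024) cast inverse MARL as a zero-sum game between a *stabilizer*, who chooses parameters, and a *destabilizer*, who chooses deviations. The objective is convex for the stabilizer but only gradient-dominated for the destabilizer. Their Theorem 4.1 states that two-timescale stochastic gradient descent ascent finds an $\varepsilon$-inverse NE in $O(\varepsilon^{-10})$ iterations.

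We know of no sharper bound stated for this problem, although general tools come closer. Stochastic nonconvex-concave methods reach a stationary point with $O(\varepsilon^{-6})$ samples (Zhang et al., 2022). A single best response costs $\widetilde O(\varepsilon^{-3})$ samples by policy gradient (Yuan et al., 2022), so computing one at each step of a subgradient method would cost about $\varepsilon^{-5}$.

**Contributions.** We determine the optimal dependence on both $\varepsilon$ and $\kappa$.

First, we compute an $\varepsilon$-inverse NE from $O(\kappa^4\varepsilon^{-3})$ histories (Theorem 1). The whole inverse problem thus has the same exponent as one best response. The algorithm differentiates the usual gradient estimator with respect to the reward parameters, which needs no extra simulation. A variant that uses only the gradient estimates themselves needs $O(\kappa^4\varepsilon^{-4})$ histories.

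Second, when the observed profile is a known member of the policy class, $O(\kappa^2\varepsilon^{-2})$ histories suffice (Theorem 2).

Third, we prove that $\kappa^4\varepsilon^{-3}$ and $\kappa^2\varepsilon^{-2}$ are optimal (Theorem 3). The hard instances are Markov games satisfying the assumptions of Goktas et al., and the algorithm sees everything their simulator returns.

| Reference | Access | Upper bound | Lower bound |
|---|---|---|---|
| Goktas et al. (2024) | Simulator, gradient estimates only | $O(\varepsilon^{-10})$ | |
| Theorem 1(b) | Simulator, gradient estimates only | $O(\kappa^4\varepsilon^{-4})$ | $\Omega(\kappa^4\varepsilon^{-3})$ |
| Theorems 1(a), 3(a) | Simulator | $O(\kappa^4\varepsilon^{-3})$ | $\Omega(\kappa^4\varepsilon^{-3})$ |
| Theorems 2, 3(b) | Simulator, equilibrium in the class | $O(\kappa^2\varepsilon^{-2})$ | $\Omega(\kappa^2\varepsilon^{-2})$ |

*Table 1: Histories needed for expected exploitability $\varepsilon$, with the number of players, smoothness and diameters fixed. The first row shows only the dependence on $\varepsilon$. We do not close the gap in the second row.*

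## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_C$ for projection onto $C$, and $\operatorname{avg}$ for the average over $t=0,\dots,T-1$.

**Mathematical Concepts.** A differentiable function $h$, to be maximized over a compact convex set $\mathcal X$, is *$\kappa$-gradient-dominated* if
$$\max_{y\in\mathcal X}h(y)-h(x)\le\kappa\max_{y\in\mathcal X}\langle\nabla h(x),y-x\rangle\qquad\text{for all }x\in\mathcal X.$$

**Dynamic Games.** A parametric Markov game has $n$ players, states $\mathcal S$, action profiles $\mathcal A$, and rewards $r_i(s,a;\theta)$ with $\theta\in\Theta$. The first state is drawn from $\mu$. After each step, play stops with probability $1-\gamma$ and otherwise moves to a state drawn from $p(\cdot\mid s,a)$. A policy maps states to actions. The payoff $u_i(\pi;\theta)$ is player $i$'s expected total reward under the profile $\pi$.

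**Inverse Games.** We observe a profile $\pi^\dagger$ that is an NE for an unknown $\theta^\dagger\in\Theta$. Its *exploitability* at $\theta$ is
$$\varphi(\theta)=\sum_{i=1}^n\Big[\sup_{\pi_i}u_i(\pi_i,\pi^\dagger_{-i};\theta)-u_i(\pi^\dagger;\theta)\Big].$$
Each summand is nonnegative, so $\varphi(\theta)\le\varepsilon$ makes $\theta$ an *$\varepsilon$-inverse NE*: no player can gain more than $\varepsilon$. All our guarantees concern $\mathbb E\varphi$.

A *differentiable simulator* takes a policy profile and samples a history. It reports the rewards and transition probabilities along that history, with their gradients. The history does not depend on $\theta$, so rewards and their gradients are reported as functions of $\theta$.

## 3 Inverse Multiagent Reinforcement Learning

Deviations are drawn from a class $\{\pi^x:x\in\mathcal X\}$. Following Goktas et al., we study
$$\min_{\theta\in\Theta}\max_{x\in\mathcal X}f(\theta,x),\qquad f(\theta,x)=\sum_{i=1}^n\big[u_i(\pi_i^x,\pi^\dagger_{-i};\theta)-u_i(\pi^\dagger;\theta)\big].$$

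**Assumption 1** (Convex Gradient-Dominated Game).

1. $\Theta$ and $\mathcal X$ are nonempty, compact and convex, with diameters at most $D$.
2. $f$ is twice continuously differentiable, and $\nabla f$ is $\ell$-Lipschitz.
3. $f(\cdot,x)$ is convex for every $x$.
4. For every $\theta$, $\varphi(\theta)=\max_x f(\theta,x)$ and $f(\theta,\cdot)$ is $\kappa$-gradient-dominated, where $\kappa\ge1$.

**Remark 1.** These are the properties that Goktas et al. draw from their Assumptions 3–4 to prove their Theorem 4.1. The constant $\kappa$ absorbs the distribution mismatch coefficient and the horizon. We assume the properties directly, because their condition on per-state regret does not by itself give Part 3. A reward that ignores actions has zero per-state regret, however it depends on $\theta$. Part 3 does hold whenever rewards are affine in $\theta$.

**Assumption 2** (Stochastic Oracle). A call at $x$ returns an independent random function $\theta\mapsto\hat g(\theta,x)=(\hat g_\theta,\hat g_x)$ such that, for all $\theta$:

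1. $\mathbb E\hat g=\nabla f(\theta,x)$ and $\mathbb E\|\hat g\|^2\le\ell^2D^2$.
2. For every vector $w$, $\mathbb E\nabla_\theta\langle\hat g,w\rangle=\nabla_\theta\langle\nabla f,w\rangle$ and $\mathbb E\|\nabla_\theta\langle\hat g,w\rangle\|^2\le\ell^2\|w\|^2$.

Part 1 is the oracle of Goktas et al., with $\ell$ enlarged if necessary. Part 2 holds for the same reason as Part 1. A policy gradient estimator is linear in the rewards, so its $\theta$-derivative is the same estimator applied to $\nabla_\theta r$. Section 6.3 builds such an oracle from $n+1$ histories, without second derivatives of the transitions or policies.

We state the algorithms in units where $\ell=D=1$ and $0\in\Theta$. To obtain these units, translate $\Theta$, divide the variables by $D$, and divide $f$ and $\varepsilon$ by $\ell D^2$.

For points $z=(\theta,x)$ and $z'$, we estimate $\nabla_\theta f(z')-\nabla_\theta f(z)$ by $\hat\Delta(z,z')$, computed in one of two ways.

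- **(a)** Evaluate $\nabla_\theta\langle\hat g,w\rangle$, with $w=z'-z$ held fixed, at a uniformly random point of the segment $[z,z']$.
- **(b)** Make two calls and return $\hat g_\theta(z')-\hat g_\theta(z)$.

Both are unbiased, the first by symmetry of the Hessian and the fundamental theorem of calculus. Moreover,
$$\mathbb E\|\hat\Delta(z,z')\|^2\le\|z'-z\|^2+\varsigma^2,\qquad\text{with }\varsigma=0\text{ in (a) and }\varsigma=2\text{ in (b).}\tag{1}$$

---
**Algorithm 1** Proximal Inverse MARL

**Inputs:** $\lambda,\eta,K,T$, and any $z_0=(\theta_0,x_0)\in\Theta\times\mathcal X$. Set $z_{-1}=z_0$ and $v_0=0$.

For $k=1,\dots,K$, with $\rho_k=2/(k+1)$ and fresh oracle calls throughout:

1. Let $\bar\Delta$ be the average of $T$ copies of $\hat\Delta(z_{k-2},z_{k-1})$, and $\bar g$ the average of $T$ copies of $\hat g_\theta(z_{k-1})$. Set
$$v_k=(1-\rho_k)(v_{k-1}+\bar\Delta)+\rho_k\bar g.$$
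2. Starting from $w_0=z_{k-1}$, compute $w_{t+1}=(\vartheta_{t+1},y_{t+1})$ for $t=0,\dots,T-1$ by
$$\vartheta_{t+1}=\Pi_\Theta\Big[\vartheta_t-\tfrac{\eta}{\lambda}\big(v_k+\hat\Delta(z_{k-1},w_t)+\lambda\vartheta_t\big)\Big],$$
$$y_{t+1}=\Pi_{\mathcal X}\Big[y_t+\eta\big(\hat g_x(w_t)-2(y_t-x_{k-1})\big)\Big].$$
3. Set $z_k=(\theta_k,x_k)=\operatorname{avg}w_t$.

**Output:** $\bar\theta=\frac{2}{K(K+1)}\sum_{k=1}^Kk\,\theta_k$.

---

Each round approximately solves a regularized saddle-point problem. The vector $v_k$ tracks the stabilizer's gradient. Its error stays fixed during a round, so the analysis treats it as a linear term in the objective. We then pay only for changes in this error between rounds. The part of that cost caused by the iterates' movement is cancelled by the progress the same movement makes. The accumulated error has mean zero and drops out when the objective is evaluated at $\theta^\dagger$.

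**Theorem 1** (Inverse NE Complexity). *Suppose Assumption 1 holds and $0<\varepsilon\le\ell D^2$. In normalized units, set*
$$\lambda=\varepsilon,\quad\beta=1+\frac{\varsigma^2}{\varepsilon},\quad K=\Big\lceil\frac{256\kappa^2}{\varepsilon}\Big\rceil,\quad T=\Big\lceil\frac{6500\beta K}{\varepsilon}\Big\rceil,\quad\eta=\frac{400}{T}.$$
*Then Algorithm 1 satisfies $\mathbb E\varphi(\bar\theta)\le\varepsilon$ in each of the following cases.*

*(a) Under Assumption 2, with estimator (a), it makes $O\big(\kappa^4(\ell D^2/\varepsilon)^3\big)$ oracle calls.*

*(b) Under Part 1 of Assumption 2 alone, with estimator (b), it makes $O\big(\kappa^4(\ell D^2/\varepsilon)^4\big)$ oracle calls.*

The number of projections is of the same order as the number of calls. All theorems are proved in Section 6.1.

## 4 Representable Equilibria

Theorem 1 allows $\pi^\dagger$ to lie outside the policy class. Often it lies inside, for example when the class contains all stationary mixed policies of a finite game.

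**Assumption 3** (Representable Equilibrium). We are given $x^\dagger\in\mathcal X$ with $\pi^{x^\dagger}=\pi^\dagger$.

In this case we can replace $f$ by its linearization
$$h(\theta,y)=\langle\nabla_xf(\theta,x^\dagger),y-x^\dagger\rangle.$$
Its maximum over $y$ is the variational inequality loss of Bertsimas et al. (2015). Because $f(\cdot,x^\dagger)$ vanishes identically, $h$ inherits convexity in $\theta$ from $f$, even when rewards are not affine. The linearized game is therefore convex-concave.

---
**Algorithm 2** Linearized Inverse MARL

**Inputs:** $T$ and any $(\theta_0,y_0)\in\Theta\times\mathcal X$. Set $\eta=T^{-1/2}$.

For $t=0,\dots,T-1$, call the oracle at $x^\dagger$ and set
$$\theta_{t+1}=\Pi_\Theta\big[\theta_t-\eta\nabla_\theta\langle\hat g_x(\theta_t,x^\dagger),y_t-x^\dagger\rangle\big],\qquad y_{t+1}=\Pi_{\mathcal X}\big[y_t+\eta\hat g_x(\theta_t,x^\dagger)\big].$$

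**Output:** $\bar\theta=\operatorname{avg}\theta_t$.

---

**Theorem 2** (Complexity for Representable Equilibria). *Under Assumptions 1–3, Algorithm 2 satisfies $\mathbb E\varphi(\bar\theta)\le3\kappa\ell D^2/\sqrt T$. Hence $\lceil9\kappa^2(\ell D^2/\varepsilon)^2\rceil$ oracle calls suffice, all of them at $x^\dagger$.*

## 5 Lower Bounds

We now consider arbitrary randomized algorithms. An algorithm knows $\mathcal S,\mathcal A,\Theta,\gamma,\mu,\pi^\dagger$ and the policy class, and learns about $r$ and $p$ only by simulation. It may choose each action adaptively. At each visited pair $(s,a)$, it sees $r(s,a;\theta)$ and its derivatives for every $\theta$. After a transition to $s'$, it sees $p(s'\mid s,a)$ and its derivatives.

**Theorem 3** (Optimality). *There are absolute constants $c_0,\ell_0>0$ with the following property. Let $\kappa\ge1$ and $0<\varepsilon\le10^{-3}$, and let an algorithm output $\hat\theta\in\Theta$ after at most $N$ histories.*

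*(a) If $N\le c_0\kappa^4\varepsilon^{-3}$, then $\mathbb E\varphi(\hat\theta)\ge2\varepsilon$ on some inverse Markov game that satisfies Assumptions 1–2 with $D=2$ and $\ell=\ell_0$.*

*(b) If $N\le c_0\kappa^2\varepsilon^{-2}$, the same holds on a game that also satisfies Assumption 3.*

*The games have one player, three states, $\gamma=1/2$, and rewards affine in $\theta\in[-1,1]$. They satisfy Assumptions 3–4 of Goktas et al. (2024).*

The action dimension is polynomial in $\kappa/\varepsilon$, and further players can be added as dummies. In part (a), the dependence on $\theta$ is hidden behind a chain of about $\kappa^2/\varepsilon$ coordinates. Each link is revealed only by a transition whose probability is about $\varepsilon^2/\kappa^2$.

## 6 Appendix

### 6.1 Omitted Proofs

#### Proof of Theorem 1

We work in normalized units, so $\lambda\le1$. The parameter choices give $T\lambda^2\ge8\cdot10^5$ and $T\ge7K$. Define a norm, its dual, and the movement in round $k$ by
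$$|z|^2=\lambda\|\theta\|^2+\|x\|^2,\qquad|g|_*^2=\|g_\theta\|^2/\lambda+\|g_x\|^2,\qquad m_k=|z_k-z_{k-1}|^2.$$
Then $\|z\|^2\le|z|^2/\lambda$ and $m_0=0$.

Let $\xi_k=v_k-\nabla_\theta f(z_{k-1})$ for $k\ge1$, and $\xi_0=0$. Since $\rho_1=1$, Step 1 gives, for every $k\ge1$,
$$\xi_k=(1-\rho_k)\xi_{k-1}+\zeta_k,$$
where $\zeta_k$ has mean zero given all earlier rounds. By (1),
$$\mathbb E\|\zeta_k\|^2\le\frac{(1-\rho_k)\mathbb Em_{k-1}/\lambda+\varsigma^2+\rho_k^2}{T}.\tag{2}$$
Using $\|z_{k-1}-z_{k-2}\|^2\le2$ instead gives $\mathbb E\|\zeta_k\|^2\le7/T$. Hence $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|^2\le7K/T\le1$. Since $\|\nabla f\|\le1$, it follows that $\mathbb E\|v_k\|\le2$.

Define the perturbed objective, the subproblem of round $k$, and its duality gap:
$$F_k(\theta,x)=f(\theta,x)+\langle\xi_k,\theta\rangle+\tfrac\lambda2\|\theta\|^2,\qquad Q_k(\theta,x)=F_k(\theta,x)-\|x-x_{k-1}\|^2,$$
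$$G_k=\max_xQ_k(\theta_k,x)-\min_\theta Q_k(\theta,x_k)\ge0.$$
The function $Q_k$ is $\lambda$-strongly convex in $\theta$ and $1$-strongly concave in $x$.

**Lemma 1** (One round). $\mathbb EG_k\le\mathbb Em_k/100+803\beta/T$.

*Proof.* Put $c=z_{k-1}$ and $\Psi=(\nabla_\theta Q_k,-\nabla_xQ_k)$. Step 2 is a projected step in the norm $|\cdot|$ with stepsize $\eta$ and direction $-(a+Y_t)$, where
$$a=(v_k+\lambda\theta_{k-1},\,0),\qquad Y_t=\big(\hat\Delta(c,w_t)+\lambda(\vartheta_t-\theta_{k-1}),\;2(y_t-x_{k-1})-\hat g_x(w_t)\big).$$
Let $\mathbb E_t$ denote expectation given everything before step $t$. The errors $e_t=\Psi(w_t)-a-Y_t$ satisfy $\mathbb E_te_t=0$. By (1),
$$\mathbb E_t|e_t|_*^2\le\mathbb E_t|Y_t|_*^2\le\tfrac2\lambda\big(\|w_t-c\|^2+\varsigma^2\big)+2+8|w_t-c|^2\le\tfrac{10}{\lambda^2}|w_t-c|^2+2\beta.\tag{3}$$

For every feasible $z$, optimality of the projection gives
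$$\eta\langle a+Y_t,w_{t+1}-z\rangle\le\tfrac12|w_t-z|^2-\tfrac12|w_{t+1}-z|^2-\tfrac12|w_{t+1}-w_t|^2.$$
Add $\eta\langle a+Y_t,w_t-w_{t+1}\rangle$ to both sides, and apply Young's inequality to the term in $Y_t$ only. The terms in $a$ telescope, so
$$\operatorname{avg}\langle a+Y_t,w_t-z\rangle\le\frac{|c-z|^2}{800}+\frac\eta2\operatorname{avg}|Y_t|_*^2+\frac{\|v_k\|+1}{T}.$$
With $\bar e=\operatorname{avg}e_t$, Young's inequality also gives
$$\operatorname{avg}\langle e_t,w_t-z\rangle\le\operatorname{avg}\langle e_t,w_t-c\rangle+200|\bar e|_*^2+\frac{|c-z|^2}{800}.$$
Let $s_k=\operatorname{avg}|w_t-z_k|^2$, so that $\operatorname{avg}|w_t-z|^2=s_k+|z_k-z|^2$. For $z=(\theta,x)$, strong convexity-concavity and Jensen's inequality give
$$\operatorname{avg}\langle\Psi(w_t),w_t-z\rangle\ge Q_k(\theta_k,x)-Q_k(\theta,x_k)+\tfrac12s_k+\tfrac12|z_k-z|^2.$$
Combine the last three displays, use $|c-z|^2\le2m_k+2|z_k-z|^2$, and maximize over $z$:
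$$G_k+\frac{s_k}{2}\le\frac{m_k}{200}+\frac\eta2\operatorname{avg}|Y_t|_*^2+200|\bar e|_*^2+\operatorname{avg}\langle e_t,w_t-c\rangle+\frac{\|v_k\|+1}{T}.$$
The fourth term on the right has mean zero. The $e_t$ are martingale differences, so $200\,\mathbb E|\bar e|_*^2=\frac\eta2\operatorname{avg}\mathbb E|e_t|_*^2$. By (3) and $10\eta/\lambda^2\le1/200$, the second and third terms together have mean at most $\mathbb E(s_k+m_k)/200+800\beta/T$. The last term has mean at most $3/T$. The claim follows. ∎

**Lemma 2** (Proximal progress). *For all $(\theta,x)$ and all $\rho\in[0,2/3]\cup\{1\}$,*
$$P:=\max_{y\in\mathcal X}\big\{f(\theta,y)-\|y-x\|^2\big\}\ge(1-\rho)f(\theta,x)+\rho\varphi(\theta)-14\kappa^2\rho^2.$$

*Proof.* Let $y^*$ be the maximizer and $d=\|y^*-x\|\le1$. Strong concavity gives $P\ge f(\theta,x)+d^2/2$. First-order optimality gives $\langle\nabla_xf(\theta,y^*),y-y^*\rangle\le2d$ for all $y\in\mathcal X$. Gradient domination at $y^*$ therefore yields
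$$\varphi(\theta)\le f(\theta,y^*)+2\kappa d=P+d^2+2\kappa d\le P+3\kappa d.$$
Combining the two lower bounds on $P$,
$$P\ge(1-\rho)f(\theta,x)+\rho\varphi(\theta)+(1-\rho)d^2/2-3\kappa\rho d.$$
If $\rho\le2/3$, the last two terms sum to at least $d^2/6-3\kappa\rho d\ge-13.5\kappa^2\rho^2$. If $\rho=1$, they sum to at least $-3\kappa$. ∎

**The potential.** Let $V_k=\min_\theta F_k(\theta,x_k)$. By the definition of $G_k$,
$$\max_xQ_k(\theta_k,x)=V_k+G_k-\|x_k-x_{k-1}\|^2.$$
Apply Lemma 2 at $(\theta_k,x_{k-1})$ and use the recursion for $\xi_k$:
$$V_k+G_k\ge(1-\rho_k)F_{k-1}(\theta_k,x_{k-1})+\rho_k\varphi(\theta_k)+\|x_k-x_{k-1}\|^2+\langle\zeta_k,\theta_k\rangle-14\kappa^2\rho_k^2.\tag{4}$$
Here and below, terms multiplied by $1-\rho_1=0$ are read as zero.

For $k\ge2$, let $\theta^\circ$ minimize $F_{k-1}(\cdot,x_{k-1})$. Strong convexity gives
$$\tfrac\lambda2\|\theta_{k-1}-\theta^\circ\|^2\le F_{k-1}(\theta_{k-1},x_{k-1})-V_{k-1}\le G_{k-1},$$
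and hence
$$F_{k-1}(\theta_k,x_{k-1})\ge V_{k-1}+\tfrac\lambda2\|\theta_k-\theta^\circ\|^2\ge V_{k-1}-G_{k-1}+\tfrac\lambda4\|\theta_k-\theta_{k-1}\|^2.$$
Since $1-\rho_k\ge1/3$, this contributes at least $\frac\lambda{12}\|\theta_k-\theta_{k-1}\|^2$ to the right side of (4). For $k=1$, the same term can be inserted at a cost of at most $\kappa^2\rho_1^2$. By Young's inequality,
$$\langle\zeta_k,\theta_k\rangle\ge\langle\zeta_k,\theta_{k-1}\rangle-\tfrac\lambda{24}\|\theta_k-\theta_{k-1}\|^2-\tfrac6\lambda\|\zeta_k\|^2,$$
and the first term on the right has mean zero. Thus, for every $k\ge1$,
$$\mathbb E[V_k+G_k]\ge(1-\rho_k)\mathbb E[V_{k-1}-G_{k-1}]+\rho_k\mathbb E\varphi(\theta_k)+\frac{\mathbb Em_k}{24}-\frac6\lambda\mathbb E\|\zeta_k\|^2-15\kappa^2\rho_k^2.\tag{5}$$

By (2) and the lower bound on $T\lambda^2$,
$$\frac6\lambda\mathbb E\|\zeta_k\|^2\le(1-\rho_k)\frac{\mathbb Em_{k-1}}{50}+\frac{6\beta}{T}+\rho_k^2.$$
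By Lemma 1, $\mathbb E[2G_k+m_k/50]\le\mathbb Em_k/25+1606\beta/T$. Subtract this from (5). The potential $U_k=\mathbb E[V_k-G_k-m_k/50]$ then satisfies
$$U_k\ge(1-\rho_k)U_{k-1}+\rho_k\mathbb E\varphi(\theta_k)-16\kappa^2\rho_k^2-1612\beta/T.$$

Multiply by $\Lambda_k=k(k+1)/2$ and sum over $k$. We have $\Lambda_k(1-\rho_k)=\Lambda_{k-1}$, $\Lambda_k\rho_k=k$ and $\Lambda_k\rho_k^2\le2$. The function $\varphi$ is convex, being a maximum of convex functions. Dividing by $\Lambda_K$ therefore gives
$$\mathbb E\varphi(\bar\theta)\le U_K+\frac{64\kappa^2}{K+1}+\frac{1612\beta K}{T}\le U_K+\frac\varepsilon2.$$
Finally, $f(\theta^\dagger,\cdot)\le0$, $\mathbb E\xi_K=0$, and $\theta^\dagger$ is not random. Hence
$$U_K\le\mathbb EV_K\le\mathbb EF_K(\theta^\dagger,x_K)\le\lambda/2=\varepsilon/2.$$
The algorithm makes at most $6KT=O(\beta\kappa^4\varepsilon^{-3})$ calls, with $\beta=1$ in case (a) and $\beta=1+4/\varepsilon$ in case (b). ∎

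#### Proof of Theorem 2

We again use normalized units. Since $f(\theta,x^\dagger)=0$ for all $\theta$,
$$h(\theta,y)=\lim_{\alpha\downarrow0}\frac{f(\theta,x^\dagger+\alpha(y-x^\dagger))}{\alpha}.$$
So $h(\cdot,y)$ is convex, as a pointwise limit of convex functions, and $h(\theta^\dagger,y)\le0$. Gradient domination at $x^\dagger$ gives $\varphi(\theta)\le\kappa\max_yh(\theta,y)$.

The rest is the standard argument of Nemirovski et al. (2009). On a convex set of diameter at most one, the iterates $w_{t+1}=\Pi[w_t-\eta g_t]$ satisfy
$$\operatorname{avg}\langle g_t,w_t-w\rangle\le\frac1{2\eta T}+\frac\eta2\operatorname{avg}\|g_t\|^2\qquad\text{for all feasible }w.$$
Both update directions in Algorithm 2 are unbiased and have second moment at most one. In each case, the right side therefore has mean at most $T^{-1/2}$. For the stabilizer, comparing with $\theta^\dagger$ gives
$$\mathbb E\operatorname{avg}h(\theta_t,y_t)\le T^{-1/2}.$$

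For the destabilizer, let $e_t=\nabla_xf(\theta_t,x^\dagger)-\hat g_x(\theta_t,x^\dagger)$. For every $y$,
$$\operatorname{avg}\langle e_t,y-y_t\rangle\le\operatorname{avg}\langle e_t,y_0-y_t\rangle+\|\operatorname{avg}e_t\|,$$
and the right side has mean at most $T^{-1/2}$. Thus
$$\mathbb E\max_y\operatorname{avg}\big[h(\theta_t,y)-h(\theta_t,y_t)\big]\le2T^{-1/2}.$$
Adding the two bounds and applying Jensen's inequality gives $\mathbb E\max_yh(\bar\theta,y)\le3T^{-1/2}$. ∎

#### Proof of Theorem 3

Set
$$J=\Big\lfloor\frac{\kappa^2}{1000\varepsilon}\Big\rfloor\ge\frac{\kappa^2}{2000\varepsilon},\qquad\delta=\sqrt{2\varepsilon/J},\qquad M=\lceil6J/\delta^4\rceil.$$
Then $22J\delta\le\kappa$ and $2\delta\sqrt{2J}=4\sqrt\varepsilon\le1/2$. In this proof, $O(1)$ denotes an absolute constant.

**Step 1: a monotone chain.** Fix a nondecreasing $C^2$ function $\sigma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let
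$$\psi(t)=1-(1-t/2)_+^3,\qquad\chi(t)=(4t-1)_+^3.$$
For $y\in\mathbb R_+^{2J}$ and $c\in[1,3]$, with the convention $y_0=1$, define
$$L_j=\sigma(y_{j-1})\psi(y_j),\qquad\Gamma_j=1-\sigma\Big(\sum_{i\ge j}\chi(y_i)\Big),$$
$$H_c=\sum_{j\le J}L_j+c\sum_{j>J}L_j,\qquad B=\sum_{j\le J}L_j\Gamma_j.$$
These functions have four properties.

*(i) We have $\nabla H_c\ge0$, and $\partial_jH_c=0$ when $y_j\ge2$. The maximum of $H_c$ is $(1+c)J$, attained at $(2,\dots,2)$. Also $\|\nabla H_c\|=O(\sqrt J)$ and $\|\nabla^2H_c\|=O(1)$.*

These follow from the definitions. For the last, the Hessian is tridiagonal with bounded entries.

*(ii) $(1+c)J-H_c\le11J\|\nabla H_c\|$.*

If some $y_j<1$, the first such $j$ has $\partial_jH_c\ge\psi'(y_j)\ge3/8$, while the left side is at most $4J$. Otherwise every factor $\sigma(y_{j-1})$ equals one. Then $1-\psi\le\psi'$ bounds the left side by $\sum_j\partial_jH_c\le2J\|\nabla H_c\|$.

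*(iii) $0\le B\le1$, and $\|\nabla B\|$ and $\|\nabla^2B\|$ are $O(1)$.*

The term $L_j\Gamma_j$ and its first two derivatives vanish outside
$$O_j=\Big\{y:\ y_{j-1}>1/2,\ \sum_{i\ge j}\chi(y_i)<1\Big\}.$$
On $O_j$ we have $y_i<1/2$ for all $i\ge j$, so these sets are disjoint. On $[0,1/2]$ we have $(\chi')^2\le144\chi$ and $0\le\chi''\le96$. Hence on $O_j$, the sum $\sum_{i\ge j}\chi(y_i)$ has gradient norm at most $12$ and Hessian norm at most $96$. The chain and product rules give the claim.

*(iv) Suppose $0\le m<J$ and $y_j<1/4$ for all $j>m$. Near $y$, the function $H_c-B$ depends only on $y_1,\dots,y_m$ and not on $c$, and it is zero if $m=0$. Near $y$, the function $B$ depends only on $y_1,\dots,y_{m+1}$.*

Indeed, near $y$ we have $\chi(y_j)=0$ for $j>m$, $L_j=0$ for $j>m+1$, and $\Gamma_{m+1}=1$. So
$$H_c-B=\sum_{j\le m}L_j(1-\Gamma_j),\qquad B=\sum_{j\le m+1}L_j\Gamma_j,\tag{6}$$
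where the sums inside the $\Gamma_j$ may be stopped at index $m$.

**Step 2: the games.** Let $\mathcal X=\{x\in\mathbb R_+^{2J\times M}:\|x\|\le1\}$, and let $\pi^x$ play $x$ in every state. Draw a sign $b\in\{-1,1\}$ and labels $\omega_1,\dots,\omega_{2J}\in\{1,\dots,M\}$ uniformly and independently. We regard $H_c$ and $B$ as functions of $x$ through $y_j=x_{j,\omega_j}/\delta$.

The states are $(+,-,0)$, with
$$\mu=(\delta^2,\;2\delta^2,\;1-3\delta^2),\qquad p(\cdot\mid s,x)=\big(\delta^2(1+B),\;\delta^2(2-B),\;1-3\delta^2\big).$$

In game (a), the reward is
$$r(s,x;\theta)=2\cdot\mathbf 1\{s=+\}+\delta^2(H_{2-b\theta}-B).$$
There is one further action $a^\dagger\notin\mathcal X$, near which we set $B=0$ and $H_c=2J$. The observed policy always plays $a^\dagger$.

In game (b), the action set is $\mathcal X$, the observed policy has $x^\dagger=0$, and
$$r(s,x;\theta)=\tfrac12(1-b\theta)\big[2\cdot\mathbf 1\{s=+\}+\delta^2(H_1-B)\big].$$

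In both games, the term $-\delta^2B$ cancels the discounted effect of $B$ on the next state. In game (a), a policy that plays actions $A_t$ thus earns $4\delta^2+\delta^2\sum_{t\ge0}2^{-t}\,\mathbb EH_{2-b\theta}(A_t)$, and game (b) is analogous. Therefore
$$f=2\delta^2(H_{2-b\theta}-2J)\ \text{ in (a)},\qquad f=(1-b\theta)\delta^2H_1\ \text{ in (b)}.$$
Let $x^*$ equal $2\delta$ on the labelled coordinates and zero elsewhere. It lies in $\mathcal X$, and by (i) it is optimal among all policies. In both games,
$$\varphi(\theta)=\max_xf(\theta,x)=2J\delta^2(1-b\theta)=4\varepsilon(1-b\theta).\tag{7}$$
In particular, $\theta^\dagger=b$ is an inverse NE.

**Step 3: the assumptions.** By (i), the gradient $g$ of $x\mapsto\delta^2H_c$ is nonnegative. It is supported on at most $2J$ coordinates, and on each of them $x$ is below $2\delta$. Hence $\langle g,x\rangle\le2\delta\sqrt{2J}\|g\|\le\|g\|/2$, and
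$$\max_{x'\in\mathcal X}\langle g,x'-x\rangle\ge\|g\|/2=\delta\|\nabla H_c\|/2.$$
By (ii), the suboptimality of $x$ for $\delta^2H_c$ is at most $11J\delta^2\|\nabla H_c\|$. This gives gradient domination with constant $22J\delta\le\kappa$. Adding a constant or multiplying by a nonnegative one preserves this property, so it holds for $f(\theta,\cdot)$.

By (i), (iii) and $J\delta^2=2\varepsilon$, the functions $r$, $p$, $f$ and their first two derivatives have norm $O(1)$. Also,
$$\sum_{s'}\frac{\|\nabla_xp(s'\mid s,x)\|^2}{p(s'\mid s,x)}\le2\|\nabla B\|^2=O(1).$$
Since $f$ is affine in $\theta$, Assumption 1 holds with an absolute $\ell_0$. By Lemma 3 below, so does Assumption 2.

The assumptions of Goktas et al. ask for compactness, $C^2$ primitives, convex per-state regret, gradient domination of $x\mapsto q^{\pi^x}(s,\pi^x(s))$, and closure under policy improvement. Here $q^\pi$ is the action-value function. The first three are immediate. The fourth holds because this map differs from $f(\theta,\cdot)$ by a constant. For closure, every $q^\pi(s,a)$ is a function of $s$ plus a function of $a$. Moreover, $a^\dagger$ has the same transitions as $x^*$ and no larger reward. So a single $\pi^x$ is greedy in all states.

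**Step 4: indistinguishability.** Put $J^*=J$ in game (a) and $J^*=1$ in game (b), and suppose
$$N\le\frac{J^*}{24\delta^2}.\tag{8}$$
Whatever the actions, each state drawn is nonzero with probability $3\delta^2$. We may therefore draw the following *coins* in advance, independently of $(b,\omega)$:

- the algorithm's randomness;
- the lengths of the $N$ histories;
- the indicators of nonzero states;
- uniform variables that decide between $+$ and $-$.

Let the *counter* be the number of nonzero states seen so far. It is determined by the coins. Call an action $x\in\mathcal X$ played at counter $m$ *lucky* if $x_{j,\omega_j}\ge\delta/4$ for some $j>m$.

Define a *shadow run* with the same coins. It answers every action in $\mathcal X$ played at counter $m$ using the truncated formulas (6), and it answers $a^\dagger$ truthfully. It is aborted as soon as the counter reaches $J^*$.

The shadow run never uses $b$. In game (a), this is because (6) does not involve $c$. In game (b), it visits only state $0$ with $m=0$, where its rewards vanish. The label $\omega_{m+1}$ is used at counter $m$ only when the next state is nonzero, because $p(0\mid s,x)$ is constant. In that case the counter increases. By induction, a shadow action played at counter $m$ is a function of the coins and $\omega_1,\dots,\omega_m$.

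An action has at most $16/\delta^2$ coordinates of size at least $\delta/4$. Given the coins, each shadow action is therefore lucky with probability at most $16/(\delta^2M)$. A history has two states on average, so
$$\Pr(\text{some shadow action is lucky})\le\frac{32N}{\delta^2M}\le\frac14,\qquad\Pr(\text{abort})\le\frac{6N\delta^2}{J^*}\le\frac14.$$
Let $E$ be the event that neither occurs, and let $\tilde\theta$ be the shadow output (zero if aborted). Then $\Pr(E)\ge1/2$, and $(\mathbf 1_E,\tilde\theta)$ is independent of $b$. By (iv), the real and shadow runs agree on $E$. By (7),
$$\mathbb E\varphi(\hat\theta)\ge4\varepsilon\,\mathbb E\big[\mathbf 1_E(1-b\tilde\theta)\big]=4\varepsilon\Pr(E)\ge2\varepsilon.$$
The same bound then holds for some fixed $(b,\omega)$. The right side of (8) equals $J^2/(48\varepsilon)=\Omega(\kappa^4\varepsilon^{-3})$ in game (a), and $J/(48\varepsilon)=\Omega(\kappa^2\varepsilon^{-2})$ in game (b). ∎

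### 6.2 Related Work

**Inverse Optimization and Inverse Game Theory.** Bertsimas et al. (2015) fit parameters to first-order equilibrium conditions, and Pirotta and Restelli (2016) use policy gradients in this way for a single agent. Feik et al. (2026) compare that loss with exploitability in concave games, and minimize exploitability using best-response oracles. Algorithm 2 applies standard stochastic approximation to this known loss. Our contribution there is the reduction under Assumption 1 and the proof that the resulting rate is optimal.

**Multiagent Inverse Reinforcement Learning.** The min-max formulation and the simulator model are those of Goktas et al. (2024). Freihaut and Ramponi (2025) and Liao et al. (2026) give sample bounds for a different task, estimating feasible reward sets, mainly in entropy-regularized games.

**Min-Max Optimization.** Regularizing one player and taking proximal steps for the other is a standard approach to nonconvex-concave problems (Rafique et al., 2022; Zhang et al., 2022). Without gradient domination, zero-respecting methods need $\Omega(\varepsilon^{-6})$ samples to reach Moreau stationarity, even with variance reduction (Song and Xu, 2026). Kalogiannis et al. (2025) obtain global guarantees from hidden convexity, which we do not assume. The recursion for $v_k$ follows Cutkosky and Orabona (2019), and estimator (a) adapts the random-point construction of Shen et al. (2019). We apply these to the reward parameters only, and absorb the tracking error into the objective.

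**Policy Optimization and Lower Bounds.** For gradient-dominated minimization, stochastic gradient descent has complexity $O(\varepsilon^{-3})$, and variance reduction gives $O(\varepsilon^{-2})$ under a stronger oracle (Fatkhullin et al., 2022). Cesani et al. (2026) study the $\varepsilon^{-2}$ rate under regularity conditions on the policy. These results do not conflict with Theorem 3, since our assumptions give no control on the variance of policy gradient differences. Masiha et al. (2026) prove lower bounds under gradient domination for gradient-only oracles. Paczolay et al. (2026) prove lower bounds for policy optimization with black-box feedback.

Our hard instance borrows the zero-chain of Carmon et al. (2020), and the rare revelation and smooth gate of Arjevani et al. (2023). The new steps make the chain globally gradient-dominated and realize it in a Markov game whose simulator reports exact values.

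### 6.3 Gradient Estimators

For each player $i$, sample a history $(S_t,A_t)_{t=0}^{\tau}$ under $(\pi_i^x,\pi_{-i}^\dagger)$. We suppress its dependence on $i$. Along it, define
$$R_t^i(\theta)=\sum_{t'=t}^{\tau}r_i(S_{t'},A_{t'};\theta),\qquad W_t^i=\nabla_{a_i}\log p(S_{t+1}\mid S_t,A_t)\ \ (t<\tau),\qquad W^i_\tau=0.$$
Let $R^{\dagger,i}(\theta)$ be player $i$'s total reward on one further history sampled under $\pi^\dagger$. Set
$$\hat g_\theta=\sum_i\nabla_\theta\big(R_0^i-R^{\dagger,i}\big),\qquad\hat g_x=\sum_i\sum_{t=0}^{\tau}\big(\partial_x\pi_i^x(S_t)\big)^\top\big[\nabla_{a_i}r_i(S_t,A_t;\theta)+W_t^iR_{t+1}^i\big].$$

**Lemma 3.** *Suppose that $r$, $\pi^x$ and the density $p$, taken with respect to a finite measure, are $C^2$ on compact domains. Suppose also that*
$$\int\frac{\|\nabla_ap(s'\mid s,a)\|^2}{p(s'\mid s,a)}\,ds'\le I\qquad\text{for all }(s,a),$$
*with $0/0=0$. Then $f$ is $C^2$, and $\hat g$ satisfies Assumption 2. The required $\ell$ depends only on $n$, $\gamma$, $D$, $I$, and a bound on the norms of $r$, its first two derivatives, and $\partial_x\pi^x$.*

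*Proof.* Fix $i$. Let $r_x$ and $P_x$ be the reward function and transition operator induced by $(\pi_i^x,\pi_{-i}^\dagger)$. They are $C^2$ in $(\theta,x)$ in the supremum norm. Hence so is the value function $v=(\mathrm{Id}-\gamma P_x)^{-1}r_x$, and so is $f$. Differentiating gives the deterministic policy gradient formula (Silver et al., 2014):
$$\partial_xv=(\mathrm{Id}-\gamma P_x)^{-1}\big(\partial_xr_x+\gamma(\partial_xP_x)v\big).$$
Given $\tau\ge t$ and $S_t$, the mean of $W_t^iR_{t+1}^i$ is $\gamma\int\nabla_{a_i}p(s'\mid S_t,A_t)\,v(s')\,ds'$. So $\hat g_x$ is unbiased. The estimator $\hat g_\theta$ is unbiased because the law of the histories does not depend on $\theta$.

Both $\|\hat g\|$ and the operator norm of $\partial_\theta\hat g$ are bounded, uniformly in $\theta$, by a constant times a sum of $n+1$ terms of the form $(1+\tau)(1+\sum_{t<\tau}\|W_t\|)$. For the equilibrium history, we take $W_t=0$. The geometric variable $\tau$ is independent of the state process, so each term has second moment at most $2(1+I)\,\mathbb E(1+\tau)^4$. This proves both moment bounds. It also justifies differentiating under the expectation, which gives the unbiasedness in Part 2. ∎

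The information bound is needed only for this particular estimator. Theorems 1 and 2 apply to any oracle that satisfies the relevant parts of Assumption 2.
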